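\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Graph Search With Distributional Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A target vertex is hidden in a graph, and a query at a vertex returns one of its neighbors on a shortest path to the target. The target is drawn from an unknown distribution $p$, and the algorithm is given a predicted distribution $\widehat p$ at unknown earth mover's distance $\eta$ from $p$. On paths and trees, the expected number of queries is known to be bounded by an entropy term plus a term for the prediction error. We determine exactly which minor-closed classes of graphs admit such a bound.

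On every graph that excludes a fixed minor, and in particular on every planar graph, we reduce distributional predictions to point predictions. If a point prediction with error $d$ can be handled with $f(d)$ queries, for a concave $f$, then a deterministic algorithm finds the target with $O(H(p)+\log(2+\eta)+f(\eta))$ queries in expectation. Thus $O(1+H(p)+\eta)$ queries always suffice, whatever the size, degrees and treewidth of the graph.

On general graphs the two costs multiply. We prove a lower bound of $\Omega(H(p)\cdot\eta)$, even for randomized algorithms, and show that the expected number of queries is unbounded already when $H(p)\le2$ and $\eta\le1$.
\end{abstract}

\section{Introduction}

An algorithm with predictions receives advice of unknown quality. It should be fast when the advice is good, and should slow down only gradually as the advice gets worse. The standard example is search in a sorted array, where doubling search from a predicted position with error $d$ takes $O(\log d)$ comparisons~\cite{BY76}.

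A learned model usually outputs a distribution rather than a position. Dinitz et al.~\cite{DIL24} showed that an array can then be searched with $O(H(p)+\log\eta)$ comparisons in expectation, where $H(p)$ is the entropy of the true distribution and $\eta$ is its earth mover's distance from the prediction. Dinitz and Dong extended both results to trees of pathwidth $k$. There, a point prediction costs $O(k\log d)$ queries~\cite{DD26a}, and a distributional prediction costs $O(H(p)+k\log\eta)$ queries~\cite{DD26b}.

The two distributional bounds have the same form: the entropy, plus the cost of a single point prediction with error $\eta$. Both summands make sense in every graph. In the model of Emamjomeh-Zadeh, Kempe and Singhal~\cite{EKS16}, querying weighted medians finds a target from a known distribution with $H(p)+1$ queries, and following the answers from a predicted vertex takes $d+1$ queries. In this paper we ask in which graphs these two costs can be added.

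\begin{definition}
In the \emph{Distributional Search on Graphs} problem, the input is a connected undirected graph $G$ and a predicted distribution $\widehat p$ on its vertices. A target $t$ is drawn from an unknown distribution $p$. A query at $v\ne t$ returns a neighbor of $v$ on a shortest path to $t$, chosen by an adversary if there are several. The goal is to minimize the expected number of queries until $t$ is queried.
\end{definition}

\section{Our Results}

Two techniques are available from earlier work.
\begin{enumerate}
\item One can spread $\widehat p$ over nearby vertices and then query weighted medians, as Dong~\cite{Dong26} does for arrays. In a graph this costs the logarithm of the size of a ball, which is not bounded in terms of $\eta$ even on a star.
\item One can shrink the region that contains the target, compress its boundary to two vertices, and start a point-prediction algorithm from each~\cite{DD26b}. This relies on each query cutting the graph apart. In a planar graph the region may have no small boundary at all.
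\end{enumerate}
Nevertheless, the costs add on every graph that excludes a fixed minor. Say that $G$ has \emph{point cost} $f$ if some deterministic algorithm, given any vertex $s$, finds every target $t$ within $f(d(s,t))$ queries. We require $f:[0,\infty)\to[1,\infty)$ to be nondecreasing and concave.

\begin{theorem}\label{thm:main}
Let $G$ be a $K_h$-minor-free graph with point cost $f$. There is a deterministic algorithm that, for all $p$ and $\widehat p$, finds the target with
\[
O_h\bigl(H(p)+\log(2+\eta)+f(\eta)\bigr)
\]
queries in expectation, where $\eta$ is the earth mover's distance between $p$ and $\widehat p$.
\end{theorem}

The cost of a point prediction cannot be avoided, since $p$ and $\widehat p$ may be point masses. The other two terms are what the problem costs on a sorted array. The point-prediction algorithm is used as a black box. Taking $h=3$ and $f(d)=O(k\log(2+d))$ recovers the upper bound of~\cite{DD26b}. Taking $f(d)=d+1$ gives the following.

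\begin{corollary}\label{cor:linear}
On every $K_h$-minor-free graph, $O_h(1+H(p)+\eta)$ queries suffice in expectation.
\end{corollary}

Both terms are necessary already on trees: $H(p)$ on paths~\cite{Meh75}, and $\eta$ on complete binary trees~\cite{DD26a}.

Our main tool replaces boundary compression. A \emph{cell of radius $r$} is a vertex set $C$ with a center $s\in C$ that is joined to every vertex of $C$ by a path of length at most $r$ inside $C$. A cell may be arbitrarily large.

\begin{theorem}[Localization]\label{thm:local}
Let $C_1,\dots,C_N$ be disjoint cells of radius $r\ge1$ in a $K_h$-minor-free graph. A deterministic algorithm makes $O_h(\log(2Nr))$ queries and either finds $t$ or outputs a list of $O_h(1)$ cells. If $t$ lies in one of the $N$ cells, that cell is on the list.
\end{theorem}

The difficulty is that a query can eliminate half of the vertices of every cell without eliminating any cell. We would like to merge the vertices into $(2Nr)^{O(1)}$ \emph{types} that our queries rarely split, and then eliminate a constant fraction of the types with each query. We first show that this is possible if all queries lie in one ball of radius $O(r)$. The ball must move as the search proceeds, and the types must be fixed before we know where it will go. We arrange that each move has only constantly many possible outcomes, so preparing for $L$ moves multiplies the number of types by $2^{O(L)}$. This looks circular, since more types call for a longer search. We break the circle by moving only on overwhelming evidence, so that each move gains more than it costs to prepare for.

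\paragraph{Robustness and Running Time.}
On a graph with $n$ vertices, the algorithm never makes more than $O_h(\log n)$ queries. For fixed $h$ it runs in polynomial time, apart from calls to the point-prediction algorithm and to the polynomial-time separator algorithm of~\cite{DRSW26}. The constants that depend on $h$ are very large, and we do not propose the algorithm as a practical one.

\section{A Lower Bound for General Graphs}

Without an excluded minor, Theorem~\ref{thm:main} fails, although every graph has point cost $d+1$.

\begin{theorem}\label{thm:lower}
For all integers $\ell,r\ge1$ there are a graph and a prediction such that every deterministic or zero-error randomized algorithm needs at least $\ell r/2$ queries in expectation for some $p$ with $H(p)=\ell$ and $\eta\le4r$.

Moreover, for every $M$ there are a graph and a prediction such that every such algorithm needs at least $M$ queries in expectation for some $p$ with $H(p)\le2$ and $\eta\le1$.
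\end{theorem}

Together with Corollary~\ref{cor:linear}, this settles the question for minor-closed classes. If such a class omits any graph, its expected query complexity is $O(1+H(p)+\eta)$. Otherwise, bounds on $H(p)$ and $\eta$ give no bound at all.

The proof shows that finding a target within distance $r$ of one of $N\ge2$ given vertices can take $\Omega(r\log N)$ queries. Section~\ref{sec:lower} also gives a matching upper bound for all graphs.

\section{Related Work}

\paragraph{Algorithms with Distributional Predictions.}
The closest work is~\cite{DD26b}, which builds on~\cite{DIL24}. We take from these papers the stages of doubling length and the way of charging to an optimal coupling. For arrays, Dong~\cite{Dong26} determined the leading constants, and Megow, Stein and Verschae~\cite{MSV26} studied search with partial information about the distribution.

\paragraph{Search in Trees and Graphs.}
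Search in trees without predictions is studied in~\cite{OP06,BGKK23}. The graph model and the use of medians come from~\cite{EKS16}. We use their algorithm that finds any target with at most $\log n+1$ queries.

\paragraph{Distances in Minor-Free Graphs.}
Lemma~\ref{lem:balls} is known in several forms~\cite{CEV07,BCE21,LP19,LW24}, and we include a short proof. Lemma~\ref{lem:select} resembles Pach's selection theorem for points in Euclidean space~\cite{Pach98}. Its proof uses Clarkson--Shor sampling~\cite{CS89} and a separator theorem for region intersection graphs. That theorem was stated by Lee~\cite{Lee17}, and a complete proof is in~\cite{DRSW26}. For the query bounds alone, the theorem of~\cite{CSSS21} on anticomplete pairs would also suffice.

\section{Preliminaries and Notation}

We write $d(u,v)$ for graph distance and $B(v,r)=\{u:d(u,v)\le r\}$. Logarithms are binary. A query at $v$ returns \textsf{here} if $v=t$, and otherwise a neighbor $u$ with $d(u,t)=d(v,t)-1$. Every procedure stops as soon as it receives \textsf{here}. The earth mover's distance is $\eta=\min_\pi\sum_{x,y}\pi(x,y)d(x,y)$, where $\pi$ ranges over the couplings of $p$ and $\widehat p$.

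Until Section~\ref{sec:lower}, the graph $G$ is $K_h$-minor-free with $h\ge3$, and all constants depend only on $h$. Note that $G$ has no $K_{h,h}$ minor either. We use four known facts.
\begin{enumerate}[(F1)]
\item A $K_h$-minor-free graph on $q$ vertices has $O(q)$ edges~\cite{Mad67}.
\item A digraph on $q$ vertices with out-degrees at most $e$ has an independent set of size at least $q/(2e+1)$. This follows by greedy coloring.
\item A set system of VC-dimension $D$ on $q$ elements has at most $(q+1)^D$ members~\cite{Sau72}. Any subfamily whose members pairwise differ in more than $\varepsilon q$ elements has size $O_{D,\varepsilon}(1)$~\cite{Hau95}.
\item Let $\Gamma$ be the intersection graph of a family of connected subgraphs of $G$, with no isolated vertices. One can delete $O(\sqrt{|E(\Gamma)|})$ vertices so that every component has at most $\frac23|V(\Gamma)|$ vertices~\cite{DRSW26}.
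\end{enumerate}

Given a list of balls, call a pair of them \emph{exposed} if some vertex lies in these two and in no other ball of the list. The list may contain repeated or empty balls.

\begin{lemma}\label{lem:balls}
\begin{enumerate}[(i)]
\item A list of $q$ balls has $O(q)$ exposed pairs.
\item For any balls $B_1,\dots,B_q$, the sets $\{i:v\in B_i\}$, $v\in V(G)$, have VC-dimension $O(1)$.
\item For any vertex set $Y$, the vertices $v$ of a ball of radius $R$ have at most $(|Y|(2R+1)+1)^{O(1)}$ distinct vectors $(d(v,y))_{y\in Y}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_i=B(y_i,\theta_i)$ and $\varphi_i(z)=d(z,y_i)-\theta_i$. Let $V_i$ be the set of vertices $z$ for which $i$ is the smallest index minimizing $\varphi_i(z)$. If $z\in V_i$, then every shortest path from $z$ to $y_i$ lies in $V_i$. So each nonempty $V_i$ is connected and contains $y_i$.

If $V_i$ is empty, then $y_i\in V_k$ for some $k\ne i$, and $B_i\subseteq B_k$ by the triangle inequality. Hence $i$ is in at most one exposed pair. Now let $u$ expose $\{i,j\}$, with $V_i$ and $V_j$ nonempty. For $k\notin\{i,j\}$ we have $\varphi_i<\varphi_k$ at $u$, and hence along a shortest path from $u$ to $y_i$. The same holds for $j$. So a walk from $y_i$ to $y_j$ lies in $V_i\cup V_j$, and these sets are adjacent. Contracting all the sets and applying (F1) proves (i).

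In a shattered list every pair is exposed, so (ii) follows. For $v\in B(z,R)$, the vector in (iii) is determined by which of the balls $B(y,d(z,y)+\theta)$ contain $v$, for $y\in Y$ and integers $|\theta|\le R$. So (iii) follows from (ii) and (F3).
\end{proof}

\section{Main Algorithm and Analysis}

We first develop two subroutines, then prove Theorem~\ref{thm:local}, and then give the distributional algorithm. Until Section~\ref{sec:dist}, fix disjoint cells $C_1,\dots,C_N$ of integer radius $r\ge1$ with centers $s_1,\dots,s_N$, and let $R=8r$.

\subsection{The Hub Subroutine}

A vertex set $X$ \emph{serves $C_i$ from $v$} if every $t\in C_i$ is joined to $v$ by a shortest path that meets $X$. In this case $d(v,t)$ is determined by the distances from $t$ to the vertices of $X$.

\begin{lemma}[Hubs]\label{lem:hubs}
There is a constant $K$ with the following property. For every vertex $m$ there is a set $X$ of size $(2Nr)^{O(1)}$ such that, from each $v\in B(m,R)$, fewer than $K$ cells are not served by $X$.
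\end{lemma}

Set $K'=h(2h^2+1)$ and $K=h(2(K'+h^2)+1)$. It suffices to find, for any $K$ cells, a set of size $R^{O(1)}$ that serves at least one of them from each $v\in B(m,R)$. We then take the union over all $K$-sets of cells. So for the rest of this subsection the cells are $C_1,\dots,C_K$. We need three auxiliary lemmas.

\begin{lemma}\label{lem:lanes}
Given $h$ disjoint cells of radius $\rho\ge1$, at most $O(\rho)$ pairwise disjoint connected subgraphs can each meet all $h$ cells.
\end{lemma}

\begin{proof}
Discard the at most $h$ subgraphs that contain a center. For each remaining subgraph $P$ and each cell, take a path of length at most $\rho$ inside the cell from its center to $P$, and cut it just before its first vertex in $P$. Draw an arc from $P$ to $P'$ if one of these $h$ paths meets $P'$. Out-degrees are at most $h\rho$.

If at least $h(2h\rho+1)$ subgraphs remain, (F2) gives $h$ of them with no arcs between them. In each cell, the union of their paths is connected, avoids these $h$ subgraphs, and is adjacent to each of them. This is a $K_{h,h}$ minor.
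\end{proof}

Call a path \emph{thin} if it meets fewer than $h^2$ cells.

\begin{lemma}\label{lem:thin}
There is a set $X_0$ of $O(r^2)$ vertices such that every shortest path that avoids $X_0$ is thin.
\end{lemma}

\begin{proof}
Suppose a shortest path meets $h^2$ cells. Mark one of its vertices in each of these cells. Either some $h$ consecutive marks span a distance of at most $12r$, or there are $h$ marks with consecutive distances greater than $12r$. We handle the two cases separately.

For each set of $h$ cells, take a maximal family of disjoint paths of length at most $12r$ that meet all of them, and put their vertices in $X_0$. By Lemma~\ref{lem:lanes} this adds $O(r^2)$ vertices, and it covers the first case.

For the second case, fix a sequence of $h$ cells, say $C_1,\dots,C_h$. Consider all shortest paths that start at some $y_1\in C_1$, end at some $y_h\in C_h$, and pass through vertices $y_i\in C_i$ in order, with $d(y_i,y_{i+1})>12r$. Let $U$ be their union, and suppose it is nonempty. Then the balls $B(s_i,4r)$ are disjoint.

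We claim that every path in $U$ from $C_1$ to $C_h$ meets all these balls. Let $D_i=d(s_1,s_i)$. On each defining path, $D_i$ is within $2r$ of $d(y_1,y_i)$. For $1<i<h$ we thus have $r\le D_i\le D_h-r$, so our path contains a vertex $z$ with $d(s_1,z)=D_i$. On a defining path through $z$, the numbers $d(y_1,z)$ and $d(y_1,y_i)$ differ by at most $3r$. Hence $d(z,s_i)\le4r$, as claimed.

By Lemma~\ref{lem:lanes}, $U$ has only $O(r)$ disjoint paths from $C_1$ to $C_h$. By Menger's theorem, $O(r)$ vertices meet all such paths. Add them to $X_0$, for each of the constantly many sequences.
\end{proof}

A \emph{spider} consists of a center vertex, a set $I\subseteq[K]$, and, for each $i\in I$, a path from the center to a vertex of $C_i$, called \emph{leg $i$}. Legs may overlap. Each leg is split into a nonempty initial part, its \emph{head}, and a possibly empty remainder, its \emph{tail}.

\begin{lemma}\label{lem:spiders}
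Consider a family of spiders in which leg $i$ of each spider comes with a set $F_i\subseteq[K]$ of size at most $e$. Suppose that
\begin{enumerate}[(a)]
\item every spider has at least $h(2e+1)$ legs;
\item heads of different spiders are disjoint, and no head meets any tail;
\item if leg $i$ meets $C_j$, or its tail meets the tail of leg $j$ of any spider, then $j\in F_i$.
\end{enumerate}
Then the family has fewer than $h2^{K(K+1)}$ members.
\end{lemma}

\begin{proof}
Otherwise, some $h$ spiders have the same set $I$ and the same sets $F_i$. By (F2) there is a set $S\subseteq I$ of size $h$ with $j\notin F_i$ for all distinct $i,j\in S$. For $i\in S$, let $E_i$ be the union of $C_i$ and the tails of leg $i$ of these spiders. The sets $E_i$ are connected, and they are disjoint by (c).

No center lies in $E_i$. Indeed, it is in no tail by (b), and it is not in $C_i$ because it also lies on a leg $j\in S\setminus\{i\}$. For each spider take the union, over $i\in S$, of the part of leg $i$ before its first vertex in $E_i$. This set is connected and is adjacent to every $E_i$. It consists of head vertices, so by (b) and (c) it avoids all the $E_j$ and the sets of the other spiders. We have found a $K_{h,h}$ minor.
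\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hubs}]
A \emph{class} is a pair $(W,Y)$ with $W\subseteq B(m,R)$ and $Y\supseteq X_0\cup\{m\}$, such that all vertices of $W$ have the same vector of distances to $Y$. Start with $Y=X_0\cup\{m\}$. By Lemma~\ref{lem:balls}(iii), this partitions the ball into $R^{O(1)}$ classes. In each round we split every class into $R^{O(1)}$ classes and add one vertex to the set $Y$ of each. We will show that constantly many rounds suffice.

\emph{Splitting by the amount of detour.}
Fix a class $(W,Y)$. For any $v\in W$, let
\[
b(z)=\min_{y\in Y}\bigl(d(v,y)+d(y,z)\bigr),
\qquad
g_i(z)=\min_{t\in C_i}\bigl(d(z,t)-b(t)\bigr).
\]
These functions do not depend on $v$, and they are $1$-Lipschitz. Since $m\in Y$, we have $-2R\le g_i(v)\le0$ for $v\in W$. Also, $g_i(v)=0$ exactly when $Y$ serves $C_i$ from $v$. Remove from $W$ every $v$ with some $g_i(v)=0$, since it needs no further hubs. Split the rest into at most $(2R)^K$ parts according to $(g_i(v))_i$.

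Fix a part $W'$, on which $g_i=-\alpha_i<0$. Every vertex $z$ satisfies $d(W',z)+g_i(z)\ge-\alpha_i$. Say that $z$ \emph{leads to} $i$ if equality holds, and that $z$ is \emph{rich} if it leads to at least $K'$ indices. Say that $v\in W'$ \emph{reaches} $z$ if $d(v,z)=d(W',z)$. We use the following observation twice.

\begin{quote}
$(*)$ Suppose $v$ reaches $z$, $z$ leads to $i$, and $t\in C_i$ attains $g_i(z)$. Then a shortest $v$--$z$ path followed by a shortest $z$--$t$ path is a thin shortest path, and every vertex $y$ on it has $d(v,y)<b(y)$.
\end{quote}
Indeed, its length is $b(t)-\alpha_i=b(t)+g_i(v)\le d(v,t)$, so it is shortest. If $b(y)\le d(v,y)$ for a vertex $y$ on it, then $b(t)\le d(v,t)$, contrary to $\alpha_i>0$. In particular the path avoids $Y\supseteq X_0$, so it is thin.

\emph{Choosing the new hubs.}
We claim that there is a set $Z$ of $O(1)$ rich vertices such that every $v\in W'$ reaches one of them. Applying $(*)$ with $z=v$ gives a spider with center $v$ and $K$ thin legs. If $z$ lies on leg $i$, which ends at $t$, then
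\[
d(W',z)+g_i(z)\le d(v,z)+d(z,t)-b(t)=-\alpha_i.
\]
So equality holds throughout, $v$ reaches $z$, and $z$ leads to $i$. Along a leg, $d(W',\cdot)$ therefore grows by one at each step. Since each $g_j$ is $1$-Lipschitz, the set of indices to which the current vertex leads can only shrink. Hence the rich vertices of a leg form an initial part containing $v$. We take this part as the head.

Start with $Z=\emptyset$. While some $v\in W'$ reaches no vertex of $Z$, pick such a $v$ and add the last vertices of its $K$ heads to $Z$. Suppose that a head of a picked $v$ meets, at $z$, an earlier spider's head that ends at $x$. Then
\[
d(v,x)\le d(W',z)+d(z,x)=d(W',x),
\]
so $v$ reaches $x\in Z$, a contradiction. Tails contain no rich vertices, so the picked spiders satisfy condition (b) of Lemma~\ref{lem:spiders}.

Let $F_i$ consist of the indices of the cells met by leg $i$, together with the indices to which the first vertex of its tail leads, if there is a tail. Then $|F_i|\le h^2+K'$. Condition (c) holds because every vertex of a leg $j$ leads to $j$, and (a) holds by the choice of $K$. So only $O(1)$ vertices are picked, which proves the claim.

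Assign each $v\in W'$ to some $x\in Z$ that it reaches. The vertices assigned to $x$ are all at distance $d(W',x)$ from it, so they form a class with the set $Y\cup\{x\}$. This completes the round.

\emph{Bounding the number of rounds.}
Follow one vertex $v$. In each round that it survives, it is assigned a rich vertex $x$. By $(*)$, $x$ is the center of a spider with $K'$ thin legs, all of whose vertices $y$ satisfy
\[
d(v,x)+d(x,y)=d(v,y)<b(y).
\]
Once $x$ is added to $Y$, these vertices satisfy $b(y)=d(v,y)$ for good. So the spiders of different rounds are disjoint. Apply Lemma~\ref{lem:spiders} with empty tails and $e=h^2$. It shows that $v$ survives only $O(1)$ rounds.

Thus $R^{O(1)}$ classes are created in total, and the union of their sets $Y$ is the required set.
\end{proof}

\subsection{The Selection Subroutine}

Let $w$ be a probability distribution on $[N]$ with positive rational entries. Fix a \emph{median} $m_w$, that is, a vertex $m$ minimizing $\sum_iw_id(m,s_i)$. For $u\in B(m_w,R)$, let
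\[
D(u)=\{i:d(u,s_i)\le d(m_w,s_i)-R/2\}.
\]
Moving from $m_w$ to $u$ changes the sum by at most $-\frac R2w(D(u))+R(1-w(D(u)))$. This must be nonnegative, so
\begin{equation}\label{eq:median}
w(D(u))\le2/3.
\end{equation}
There may be many distinct sets $D(u)$. The next lemma lets us replace their complements by constantly many subsets.

\begin{lemma}[Selection]\label{lem:select}
There is a family $\mathcal J_w$ of $O(1)$ subsets of $[N]$, each of weight at least $1/12$, such that every $D(u)$ with $u\in B(m_w,R)$ is disjoint from some $J\in\mathcal J_w$.
\end{lemma}

\begin{proof}
Replace each index by a number of copies proportional to its weight. At the end we replace each set of copies by the set of their originals. So we may assume that $w$ is uniform and that $N$ exceeds any given constant.

Let $\sigma$ be a large constant. The set $D(u)$ records which of the balls $B_i=B(s_i,d(m_w,s_i)-R/2)$ contain $u$. By Lemma~\ref{lem:balls}(ii) and (F3), we can partition $B(m_w,R)$ into $O(1)$ sets $U$, each with a vertex $u_0$ such that $|D(u)\setminus D(u_0)|\le N/(6\sigma)$ for all $u\in U$. We construct two sets for each $U$.

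Let $I=[N]\setminus D(u_0)$. By \eqref{eq:median}, $|I|\ge N/3$, so $|D(u)\cap I|\le|I|/(2\sigma)$ for $u\in U$. Let $\Gamma$ be the graph on $I$ in which $i$ and $j$ are adjacent if both lie in $D(u)$ for some $u\in U$.

The graph $\Gamma$ is sparse. Sample each ball $B_i$, $i\in I$, independently with probability $\theta=\sigma/|I|$. An edge witnessed by $u$ becomes an exposed pair of the sample with probability at least $\theta^2(1-\theta|D(u)\cap I|)\ge\theta^2/2$. Lemma~\ref{lem:balls}(i) gives $|E(\Gamma)|\theta^2/2=O(\theta|I|)$. Hence $|E(\Gamma)|=O(|I|^2/\sigma)$, with a constant independent of $\sigma$.

Apart from isolated vertices, $\Gamma$ is also an intersection graph of connected subgraphs. Let $A_i$ be the union of the shortest paths to $s_i$ from the vertices of $U\cap B_i$. If $i$ and $j$ are adjacent, then $A_i$ meets $A_j$. Conversely, suppose that the path from $u$ to $s_i$ meets the path from $u'$ to $s_j$. Then
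\[
d(u,s_j)+d(u',s_i)\le d(u,s_i)+d(u',s_j),
\]
so $u\in B_j$ or $u'\in B_i$, and $i$ and $j$ are adjacent.

By (F4), for large enough $\sigma$ we can delete at most $|I|/12$ vertices of $\Gamma$ and leave components of size at most $2|I|/3$. These components can be grouped into two sets of size at least $|I|/4\ge N/12$ each. To do so, add components to the first set, largest first, until it reaches $|I|/4$. For $u\in U$, the set $D(u)\cap I$ is a clique of $\Gamma$, so it misses one of the two sets.
\end{proof}

\subsection{The Localization Algorithm}

\paragraph{States and types.}
A \emph{state} is a distribution $w$ on $[N]$. The initial state is uniform. A \emph{move} from $w$ chooses some $J\in\mathcal J_w$, halves the weights in $J$, and renormalizes. For a parameter $L$, at most $2^{O(L)}$ states can be reached within $L$ moves. Let $X$ be the union of the sets given by Lemma~\ref{lem:hubs} for the medians of all these states.

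The \emph{type} of a vertex $t\in C_i$ is the pair $\bigl(i,(d(x,t))_{x\in X}\bigr)$. Applying Lemma~\ref{lem:balls}(iii) to each cell gives a constant $a\ge1$, independent of $L$, with
\begin{equation}\label{eq:types}
\log(\text{number of types})\le a\bigl(L+\log(2Nr)\bigr).
\end{equation}
The remaining parameters are chosen after $a$. Let $\gamma$ be an integer with $\gamma\log\frac{24}{23}\ge a+2$, and set
\[
\beta=2^{-\gamma},\qquad \delta=\beta/8,\qquad n_0=4K/\delta,\qquad L=\lceil(a+\gamma)\log(2Nr)\rceil.
\]

\paragraph{The potential.}
A \emph{candidate} is a vertex of a cell that is consistent with all answers so far. A type or cell is \emph{alive} if it contains a candidate. In state $w$, give each alive type $\tau$ of cell $C_i$ the weight $\omega(\tau)=w_i^{-\gamma}$. Call a distribution on the alive types \emph{spread} if it puts mass at most $1/n_0$ on each cell. As long as at least $n_0$ cells are alive, define
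\[
\Psi=\max_{\nu\text{ spread}}\ \sum_\tau\nu(\tau)\log\frac{\omega(\tau)}{\nu(\tau)}.
\]
From now on $\nu$ denotes the maximizer, and $\nu(J)$ is its mass on the cells indexed by $J$. Algorithm~\ref{alg:local} gives the procedure.

\begin{algorithm}[t]
\caption{Localization}\label{alg:local}
\begin{algorithmic}[1]
\State $w\gets$ the uniform distribution on $[N]$
\While{at least $n_0$ cells are alive}
  \State Compute $\nu$
  \If{some $J\in\mathcal J_w$ has $\nu(J)<\beta$}
    \State Make the move from $w$ that halves the weights in $J$
  \Else
    \State Choose one candidate of each alive type as its representative, and set $q\gets m_w$
    \While{some neighbor $u$ of $q$ is closer than $q$ to representatives of $\nu$-mass $\ge1-\delta$}
      \State $q\gets u$
    \EndWhile
    \State Query $q$
  \EndIf
\EndWhile
\State \Return the alive cells
\end{algorithmic}
\end{algorithm}

The next lemma is the standard projection inequality for relative entropy~\cite{Csi75,HW01}.

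\begin{lemma}\label{lem:potential}
Suppose each $\omega(\tau)$ is multiplied by $\lambda(\tau)\ge0$, where $\lambda(\tau)=0$ means that $\tau$ dies, and at least $n_0$ cells stay alive. Then the new potential satisfies $\Psi'\le\Psi+\log\sum_\tau\nu(\tau)\lambda(\tau)$.
\end{lemma}

\begin{proof}
Some spread distribution has full support, and $-x\log x$ has infinite slope at $0$, so $\nu$ has full support. The new maximizer $\nu'$ was also spread before the change. First-order optimality of $\nu$ therefore gives $\sum\nu'\log(\omega/\nu)\le\Psi$. By Jensen's inequality,
\[
\Psi'=\sum\nu'\log\frac\omega\nu+\sum\nu'\log\frac{\lambda\nu}{\nu'}\le\Psi+\log\sum\lambda\nu.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:moves}
We always have $0\le\Psi\le(a+1)L$, and the algorithm makes at most $L$ moves.
\end{lemma}

\begin{proof}
Since $\omega\ge1$, we have $\Psi\ge0$. Initially, by \eqref{eq:types},
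\[
\Psi\le\log\sum_\tau\omega(\tau)\le a\bigl(L+\log(2Nr)\bigr)+\gamma\log N\le(a+1)L.
\]
A query cannot increase $\Psi$. A move multiplies every $\omega(\tau)$ by $(1-w(J)/2)^\gamma\le(23/24)^\gamma$, and multiplies those in $J$ by a further $2^\gamma$. As $\nu(J)<2^{-\gamma}$, we get $\sum\nu\lambda\le2(23/24)^\gamma$. So each move decreases $\Psi$ by at least $a+1$.
\end{proof}

In particular, the current state is always one of those used to define $X$.

\begin{lemma}\label{lem:query}
The inner loop stops after fewer than $R$ steps. If the query does not find $t$, it kills types of total $\nu$-mass at least $\delta/2$.
\end{lemma}

\begin{proof}
Suppose the loop makes $R$ steps and arrives at $u$. Choose $J\in\mathcal J_w$ disjoint from $D(u)$. No move was available, so $\nu(J)\ge\beta$. Draw a representative from $\nu$ conditioned on $J$. Each step gets closer to it with probability at least $1-\delta/\beta=7/8$, and so decreases its expected distance by at least $3/4$. Hence some representative $z\in C_i$ with $i\in J$ has $d(u,z)\le d(m_w,z)-6r$. It follows that $d(u,s_i)\le d(m_w,s_i)-4r$. This says that $i\in D(u)$, a contradiction.

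So the queried vertex $q$ and the answer $u$ both lie in $B(m_w,R)$. Since the loop stopped, the representatives $z$ with $d(u,z)\ge d(q,z)$ have mass greater than $\delta$. Fewer than $2K$ cells fail to be served by $X$ from both $q$ and $u$, and these cells have mass at most $2K/n_0=\delta/2$. In every other cell, $d(q,\cdot)$ and $d(u,\cdot)$ are constant on each type. There, a type dies whenever its representative is inconsistent with the answer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By Lemmas~\ref{lem:potential} and~\ref{lem:query}, every query except the last decreases $\Psi$ by at least $\delta/2$. By Lemma~\ref{lem:moves}, there are at most $1+2(a+1)L/\delta=O(\log(2Nr))$ queries. The output has fewer than $n_0$ cells, and a cell that contains $t$ never dies.
\end{proof}

\subsection{The Distributional Algorithm}\label{sec:dist}

Algorithm~\ref{alg:main} works in stages. Stage $j$ summarizes $\widehat p$ by at most $2^{2^j}$ centers, using the greedy density net of Chan, Dinitz and Gupta~\cite{CDG06}. It narrows these down to constantly many centers, and treats each of those as a point prediction.

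\begin{algorithm}[t]
\caption{Distributional Graph Search}\label{alg:main}
\begin{algorithmic}[1]
\For{stage $j=0,1,2,\dots$}
  \State $M\gets2^{2^j}$; if $M\ge n$, finish with the algorithm of~\cite{EKS16}
  \State For each vertex $v$, let $\rho(v)$ be the least radius with $\widehat p(B(v,\rho(v)))\ge1/M$
  \State Scan by increasing $\rho$, making $v$ a center if $B(v,\rho(v))$ misses the balls of all earlier centers
  \State Form cells by assigning each vertex within distance $M$ of the centers to its nearest center, breaking ties in a fixed order
  \State Run Algorithm~\ref{alg:local} on these cells with $r=M$
  \State Run the point-prediction algorithm for $2^j$ queries from the center of each listed cell
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

We first bound the cost of each individual target.

\begin{lemma}\label{lem:pointwise}
For every target $t$ and every $\rho\ge0$ with $\widehat p(B(t,\rho))>0$, Algorithm~\ref{alg:main} finds $t$ with
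\[
O\Bigl(\log\frac1{\widehat p(B(t,\rho))}+\log(2+\rho)+f(\rho)\Bigr)
\]
queries.
\end{lemma}

\begin{proof}
The balls of the centers are disjoint and have mass at least $1/M$ each, so there are at most $M$ centers. A shortest path from a vertex to its assigned center stays in that center's set. So these sets are indeed disjoint cells of radius $M$. By Theorem~\ref{thm:local}, stages $0,\dots,j$ make $O(2^j)$ queries in total.

Consider the first $j$ for which $2^j$ is at least each of $\log(1/\widehat p(B(t,\rho)))$, $\log(2+2\rho)$ and $f(2\rho)$. If this stage is reached and $M\ge n$, it finds $t$. Otherwise we have $\rho(t)\le\rho$. The ball $B(t,\rho(t))$ meets the ball of some center $s$ with $\rho(s)\le\rho(t)$, so the nearest center to $t$ is within distance $2\rho\le M$. Hence $t$ lies in a cell. That cell is listed, and the point-prediction algorithm started at its center finds $t$. Finally, $f(2\rho)\le2f(\rho)$ by concavity.
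\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi$ be an optimal coupling. For $p_t>0$, put $\rho_t=\frac2{p_t}\sum_y\pi(t,y)d(t,y)$. By Markov's inequality, $\pi$ sends at least half of the mass of $t$ into $B(t,\rho_t)$, so $\widehat p(B(t,\rho_t))\ge p_t/2$. Also $\sum_tp_t\rho_t=2\eta$. By Lemma~\ref{lem:pointwise} and Jensen's inequality, the expected number of queries is
\[
O\Bigl(\sum_tp_t\Bigl(\log\frac2{p_t}+\log(2+\rho_t)+f(\rho_t)\Bigr)\Bigr)
=O\bigl(H(p)+\log(2+\eta)+f(\eta)\bigr).\qedhere
\]
\end{proof}

The switch at $M\ge n$ gives the bound of $O(\log n)$ queries. It also ensures $L=O(\log n)$, so the number of states and the denominators of their weights are polynomial in $n$. Apart from (F4), the two subroutines need only greedy choices and path and flow computations. The maximizer $\nu$ is uniform on the alive types of each cell, and its cell masses are proportional to the total weights of the cells, capped at $1/n_0$. This gives the stated running time.

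\section{Lower Bound}\label{sec:lower}

We now allow arbitrary graphs, and first note an upper bound. Suppose $t$ is within distance $r$ of one of $N$ given centers. Start at a median of the centers and follow the answers for $4r$ steps, arriving at $u$. A center within distance $r$ of $t$ is at least $2r$ closer to $u$ than to the median. By the argument for \eqref{eq:median}, at most two thirds of the centers have this property. Discarding the others and repeating finds $t$ with $O(r\log(2N))$ queries.

We show that this is optimal. In our graph, learning each further bit of the index of the correct center takes $\Omega(r)$ queries.

\subsection{The Construction}

Fix $\ell,r\ge1$, and let $T=(\ell+1)r$ and $Q=T^2(\ell+1)$. A \emph{node} is a binary string of length at most $\ell$, and a \emph{leaf} is one of length $\ell$. A \emph{point} is a pair $t=(i,y)$, where $i$ is a leaf and $y$ assigns a string $y_x\in[Q]^r$ to every node $x$.

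For distinct points $t=(i,y)$ and $t'=(i',y')$, the \emph{node of the pair} is the longest common prefix $x$ of $i$ and $i'$. The \emph{word of the pair} is the longest common prefix $z$ of $y_x$ and $y'_x$. Put
\[
\Delta(t,t')=4r(\ell+1-|x|)-2|z|,\qquad\Delta(t,t)=0.
\]
This is a metric. Indeed, for three distinct points we may assume by symmetry that the node of $t,t''$ is at least as long as that of $t,t'$. Then $\Delta(t,t'')\le\Delta(t,t')+2r\le\Delta(t,t')+\Delta(t',t'')$.

Our graph is an integer version of the standard space of one-point extensions of a metric, which contains its injective hull~\cite{Isb64}. The vertices are the functions $\varphi$ from points to $\{0,\dots,4T\}$ such that
\[
|\varphi(t)-\varphi(t')|\le\Delta(t,t')\le\varphi(t)+\varphi(t')\qquad\text{for all }t,t'.
\]
Two vertices are adjacent if $\|\varphi-\varphi'\|_\infty=1$. Rounding up a convex combination of two vertices gives a vertex, so graph distance equals $\|\cdot\|_\infty$ distance. We identify a point $t$ with the vertex $\Delta(t,\cdot)$. Then $d(\varphi,t)=\varphi(t)$ for every vertex $\varphi$.

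Two distinct points \emph{conflict at $\varphi$} if $\varphi(t)+\varphi(t')\le\Delta(t,t')+1$.

\begin{lemma}\label{lem:answer}
Let $Z$ be a nonempty set of points other than $\varphi$, no two of which conflict at $\varphi$. Then some neighbor of $\varphi$ is closer to every point of $Z$.
\end{lemma}

\begin{proof}
Let $\varphi'(u)=\min\{4T,\ \varphi(u)+1,\ \min_{t\in Z}(\varphi(t)-1+\Delta(t,u))\}$. This function is nonnegative and $1$-Lipschitz. It is within $1$ of $\varphi$, and equals $\varphi-1$ on $Z$. It remains to check that $\varphi'(u)+\varphi'(u')\ge\Delta(u,u')$. This is clear if either value is $4T$, or if both come from $\varphi+1$. If exactly one comes from some $t\in Z$, use $\varphi(u)+\varphi(t)\ge\Delta(u,t)$ and the triangle inequality. If they come from $t,t'\in Z$, use $\varphi(t)+\varphi(t')-2\ge\Delta(t,t')$, which also holds when $t=t'$.
\end{proof}

\begin{lemma}\label{lem:chain}
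For every vertex $\varphi$ there are a leaf $\lambda$ and strings $y^*_x\in[Q]^r$, one for each prefix $x$ of $\lambda$, with the following property. The node $x$ of every pair that conflicts at $\varphi$ is a prefix of $\lambda$, and its word is a prefix of $y^*_x$.
\end{lemma}

\begin{proof}
Any two conflicting pairs $t_1,t_2$ and $t_3,t_4$ satisfy
\[
\Delta(t_1,t_4)+\Delta(t_3,t_2)\le\sum_{j=1}^4\varphi(t_j)\le\Delta(t_1,t_2)+\Delta(t_3,t_4)+2.
\]
Suppose that neither of their nodes is a prefix of the other. Then the two pairs on the left have a node shorter than both. The left side therefore exceeds $\Delta(t_1,t_2)+\Delta(t_3,t_4)$ by at least $4r$, a contradiction.

Suppose next that they have the same node $x$, but neither word is a prefix of the other. If $x$ is not a leaf, name the points so that the leaves of $t_1$ and $t_3$ begin with $x0$. Then the two pairs on the left have node $x$ and a word shorter than both words. The excess is at least $4$, again a contradiction.
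\end{proof}

We now define the answers at $\varphi$. For a point $t=(i,y)$, call a prefix $x$ of $\lambda$ \emph{matched} if $y_x=y^*_x$. The \emph{label} of $t$ consists of the following data.
\begin{enumerate}
\item For each prefix $x$ of $\lambda$, the string $y_x$ up to and including its first difference from $y^*_x$, or all of $y_x$ if $x$ is matched.
\item If some node is matched, the number $\min\{c,|x|+1\}$, where $x$ is the longest matched node and $c$ is the length of the longest common prefix of $i$ and $\lambda$.
\item If $\lambda$ is matched and $i=\lambda$, the point $t$ itself.
\end{enumerate}
A conflicting pair with node $x$ cannot share a label. If $x$ were unmatched, item 1 would show that the word of the pair is not a prefix of $y^*_x$. If $x$ is matched and is not a leaf, exactly one of the two leaves follows $\lambda$ beyond $x$, so item 2 differs. If $x=\lambda$ is matched, item 3 differs.

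If $\varphi$ is itself a point $t=(i,y)$, then $t$ conflicts with every other point, including one with the same $i$ and the same $y_i$. Thus $\lambda=i$ is matched, and no other point has the label of $t$. By Lemma~\ref{lem:answer}, we can therefore fix valid answers at each $\varphi$ that depend only on the label of the target.

\subsection{The Cost of a Random Target}

\begin{lemma}\label{lem:random}
With these answers, every algorithm needs at least $\ell r/2$ queries in expectation to find a uniformly random point $t=(i,y)$.
\end{lemma}

\begin{proof}
Fix the random bits of the algorithm. A query \emph{visits} all prefixes of its leaf $\lambda$. A node is \emph{open} once it has been visited $r$ times. Every prefix of an open node is open. We follow the run until the leaf $i$ opens. Call a query \emph{lucky} if it is the $j$th visit to some node $x$, with $j\le r$, and $y^*_x$ agrees with $y_x$ in the first $j$ positions. A query that is not lucky matches only nodes that were already open. In particular, it cannot find $t$ before $i$ is open.

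Until the first lucky query, the labels depend on $y_x$ only through as many initial symbols as $x$ has had visits. The next symbol is therefore uniform in $[Q]$. So the probability that one of the first $T$ queries we follow is lucky is at most $T(\ell+1)/Q=1/T$.

Let $x_j$ be the prefix of $i$ of length $j$. Let $\tau_j$ be the time at which $x_j$ opens. Set $\tau_j=\infty$ if it never opens, or if a lucky query occurs by that time. For $0\le j<\ell$, let $W_j$ be $r$ minus the number of visits to $x_{j+1}$ by time $\tau_j$, and let $W_j=r$ if $\tau_j=\infty$.

Fix $y$ and $x_j$. Until $x_j$ opens or a lucky query occurs, the labels do not depend on the remaining bits of $i$. Indeed, if $\lambda$ does not extend $x_j$, then $c$ is determined by $x_j$. If it does, then every matched node $x$ is shorter than $x_j$, and item 2 equals $|x|+1$. At time $\tau_j$, the two children of $x_j$ have had exactly $r$ visits between them, and $x_{j+1}$ is a uniformly random one of the two. Hence $\mathbb E[W_j]\ge r/2$.

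Let $W=r+\sum_{j<\ell}W_j$, so that $W\le T$. Suppose none of the first $T$ queries we follow is lucky. If $t$ is found within $T$ queries, then all $\tau_j$ are finite, with $\tau_0=r$ and $\tau_{j+1}-\tau_j\ge W_j$. So the number of queries is at least $\tau_\ell\ge W$. If $t$ is not found within $T$ queries, the number is again at least $W$. The expected number of queries is therefore at least $\mathbb E[W]-T\cdot\frac1T\ge\ell r/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each leaf $i$, fix a point $s_i$ with first coordinate $i$, and let $\widehat p$ be uniform on these points. Independently for each $i$, choose a uniformly random point $t_i$ with first coordinate $i$, and let $p$ be uniform on the $t_i$. Then $H(p)=\ell$, and $\eta\le4r$ because $d(s_i,t_i)\le4r$. Averaged over the choice of $p$, the target is a uniformly random point. By Lemma~\ref{lem:random}, every algorithm has expected cost at least $\ell r/2$ for some choice of $p$.

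For the second statement, take $r=\ell$ and $\varepsilon=1/(4\ell)$. Scale both distributions by $\varepsilon$, and put the remaining mass of each on one fixed vertex. The entropy is now at most $1+\varepsilon\ell\le2$, and the earth mover's distance is at most $4r\varepsilon=1$. Lemma~\ref{lem:random} holds whatever prediction is given. So for some choice of the $t_i$, the expected cost is at least $\varepsilon\ell r/2=\ell/8$. It remains to take $\ell\ge8M$.
\end{proof}

\subsection*{AI use statement}
The results and the text of this paper were produced by an AI system (Claude).

\begin{thebibliography}{99}
\small
\bibitem{BY76} J.~L. Bentley and A.~C.-C. Yao. An almost optimal algorithm for unbounded searching. \emph{Information Processing Letters}, 1976.
\bibitem{BGKK23} B.~A. Berendsohn, I.~Golinsky, H.~Kaplan, and L.~Kozma. Fast approximation of search trees on trees with centroid trees. \emph{ICALP}, 2023.
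\bibitem{BCE21} N.~Bousquet, W.~Cames van Batenburg, L.~Esperet, G.~Joret, W.~Lochet, C.~Muller, and F.~Pirot. Packing and covering balls in graphs excluding a minor. \emph{Combinatorica}, 2021.
\bibitem{CDG06} T.-H.~H. Chan, M.~Dinitz, and A.~Gupta. Spanners with slack. \emph{ESA}, 2006.
\bibitem{CEV07} V.~Chepoi, B.~Estellon, and Y.~Vax\`es. Covering planar graphs with a fixed number of balls. \emph{Discrete \& Computational Geometry}, 2007.
\bibitem{CSSS21} M.~Chudnovsky, A.~Scott, P.~Seymour, and S.~Spirkl. Pure pairs. II. All subdivisions of a graph. \emph{Combinatorica}, 2021. arXiv:1804.01060.
\bibitem{CS89} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry}, 1989.
\bibitem{Csi75} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 1975.
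\bibitem{DRSW26} J.~Davies, P.~Rza\.zewski, J.~Spalding-Jamieson, and B.~Walczak. Revisiting separators in string graphs, region intersection graphs, and induced-minor-free graphs. arXiv:2610.23792, 2026.
\bibitem{DD26a} M.~Dinitz and B.~Dong. Tree search with predictions. arXiv:2605.27490, 2026.
\bibitem{DD26b} M.~Dinitz and B.~Dong. Tree search with distributional predictions. arXiv:2609.32260, 2026.
\bibitem{DIL24} M.~Dinitz, S.~Im, T.~Lavastida, B.~Moseley, A.~Niaparast, and S.~Vassilvitskii. Binary search with distributional predictions. \emph{NeurIPS}, 2024.
\bibitem{Dong26} B.~Dong. Sharp binary search with distributional predictions. arXiv:2612.49837.
\bibitem{EKS16} E.~Emamjomeh-Zadeh, D.~Kempe, and V.~Singhal. Deterministic and probabilistic binary search in graphs. \emph{STOC}, 2016.
\bibitem{Hau95} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 1995.
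\bibitem{HW01} M.~Herbster and M.~K. Warmuth. Tracking the best linear predictor. \emph{Journal of Machine Learning Research}, 2001.
\bibitem{Isb64} J.~R. Isbell. Six theorems about injective metric spaces. \emph{Commentarii Mathematici Helvetici}, 1964.
\bibitem{LW24} H.~Le and C.~Wulff-Nilsen. VC set systems in minor-free (di)graphs and applications. \emph{SODA}, 2024.
\bibitem{Lee17} J.~R. Lee. Separators in region intersection graphs. \emph{ITCS}, 2017.
\bibitem{LP19} J.~Li and M.~Parter. Planar diameter via metric compression. \emph{STOC}, 2019.
\bibitem{Mad67} W.~Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. \emph{Mathematische Annalen}, 1967.
\bibitem{MSV26} N.~Megow, C.~Stein, and J.~Verschae. Distributionally robust search: The power of information and the limits of moments. arXiv:2611.04559, 2026.
\bibitem{Meh75} K.~Mehlhorn. Nearly optimal binary search trees. \emph{Acta Informatica}, 1975.
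\bibitem{OP06} K.~Onak and P.~Parys. Generalization of binary search: Searching in trees and forest-like partial orders. \emph{FOCS}, 2006.
\bibitem{Pach98} J.~Pach. A Tverberg-type result on multicolored simplices. \emph{Computational Geometry}, 1998.
\bibitem{Sau72} N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 1972.
\end{thebibliography}

\end{document}
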